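# Computational Limits of Joint Forecasting in Multivariate PoARX Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which multivariate Poisson autoregressions with exogenous covariates (PoARX) allow joint forecast probabilities to be computed efficiently. Cost is measured in the worst case, as the order of the model, the horizon and the number of required digits grow. For a fixed number of series and any conditional distribution with Poisson margins, we obtain a dichotomy. If the dependence comes from an additive noise term whose law does not vary with the intensities, multi-step probabilities reduce in polynomial time to one-step probabilities. In every other case they are #P-hard to compute. In particular, two series suffice for hardness under every copula except independence. We then let the number $K$ of series grow. For Frank's copula with any positive parameter and a suitable fixed intercept, it is NP-hard to approximate the multi-step log score to within $cK$, for some $c>0$. In the same setting, the randomised Gap Exponential Time Hypothesis implies that accuracy $\varepsilon$ costs a power of $1/\varepsilon$, as it does by simulation.

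## 1 Introduction

Poisson autoregressions describe a count through an intensity that is linear in past counts and past intensities (Ferland et al., 2006). Agosto et al. (2016) added exogenous covariates. Several constructions are available for joining such series. Liu (2012) used the bivariate Poisson distribution with a common shock, Fokianos et al. (2020) placed a copula on the waiting times of Poisson processes, and Halliday and Boshnakov (2018) applied Frank's copula directly to the counts. Debaly and Truquet (2023) developed the last approach for general copulas and mixed data.

These models specify the forecast one step ahead. Longer horizons require summing over the unobserved counts in between. For one series, a recursion for the generating function performs this sum; see Kirchner (2016, Theorem 2). The same device works for the compound autoregressive processes of Darolles et al. (2006), and Darolles et al. (2019) used it to forecast bivariate counts. Halliday and Boshnakov (2018, Section 4) derived marginal generating functions for PoARX models and indicated that the joint ones follow in the same manner. They expected such calculations to be practical only at short horizons, and recommended simulation otherwise.

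We ask how far their forecasting method can be improved by any algorithm. For the margins, every horizon can be handled in polynomial time. For the joint distribution, we show that computing probabilities to arbitrary precision is #P-hard under every copula other than independence. This follows from a classification of all conditional distributions with Poisson margins in a fixed dimension: the problem is hard whenever the known recursion does not apply. For Frank's copula with a positive parameter and many series, even a rough approximation of the log score is hard. Both are worst-case results in which the lags and the horizon grow.

The closest lower bounds that we know concern general Bayesian networks (Cooper, 1990; Dagum and Luby, 1993). They choose the conditional distributions freely, whereas here the distribution is prescribed, the dynamics are linear and stable, and no series enters the intensity of another. Our first reduction uses the permanent (Valiant, 1979) and a sum of the type studied in Holant problems (Cai et al., 2009). Its central step finds a zero of an entire function. Such zeros play a related role as a measure of non-Gaussianity in quantum optics (Chabaud et al., 2020). We are not aware of an earlier hardness theorem for forecasting Poisson autoregressions.

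Section 2 defines the models and the computational problem. Section 3 states the two theorems, and Section 4 applies the dichotomy to particular models. Section 5 discusses what remains open. The main proofs are in the appendices.

## 2 The model and the forecasting problem

### 2.1 The multivariate PoARX model

Let $\mathbb N=\{0,1,\dots\}$ and fix a rational $\omega_0\ge0$. A *Poisson family* $\mathcal D$ assigns to each $\lambda\in[\omega_0,\infty)^K$ a distribution $\mathcal D(\lambda)$ on $\mathbb N^K$ whose $j$th margin is Poisson$(\lambda^j)$. No continuity in $\lambda$ is assumed. Writing $z^y=\prod_j z_j^{y^j}$, its generating function is
$$G(\lambda;z)=\mathrm E\,z^Y,\qquad Y\sim\mathcal D(\lambda).$$
The associated PoARX model is
$$Y_t\mid\mathcal F_{t-1}\sim\mathcal D(\lambda_t),\qquad
\lambda_t^j=\omega^j+\sum_{l=1}^p\alpha_l^jY_{t-l}^j+\sum_{l=1}^q\beta_l^j\lambda_{t-l}^j+\eta^j\cdot x_{t-1}^j, \tag{1}$$
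where $\mathcal F_{t-1}$ is the past of all the series. All quantities are non-negative, $\omega^j\ge\omega_0$, and $\sum_l\alpha_l^j+\sum_l\beta_l^j<1$ for each $j$.

Forecasts are made at time $0$, with the initial values and future covariates known. Eliminating the lagged intensities gives
$$\lambda_t^j=\nu_t^j+\sum_{l=1}^{t-1}a_l^jY_{t-l}^j,\qquad a_l^j\ge0,\quad \sum_l a_l^j<1. \tag{2}$$
The *baseline* $\nu_t$ is the value of $\lambda_t$ when $Y_1=\dots=Y_{t-1}=0$.

### 2.2 Copulas

Let $F_\mu$ be the Poisson$(\mu)$ distribution function. A copula $C$ defines the Poisson family with distribution functions $C(F_{\lambda^1}(y^1),\dots,F_{\lambda^K}(y^K))$.

For $\rho>0$, Frank's copula is a mixture in the sense of Marshall and Olkin (1988). Expanding its logarithm gives
$$C_\rho(u)=\sum_{v\ge1}p_v\prod_{j=1}^KJ(u_j)^v,\qquad
p_v=\frac{(1-e^{-\rho})^v}{v\rho},\quad J(u)=\frac{1-e^{-\rho u}}{1-e^{-\rho}}. \tag{3}$$
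The series converges geometrically, so for fixed $\rho$ one-step probabilities are easy to evaluate even when $K$ is large.

### 2.3 The forecasting problem

**Definition 1.** An instance of $\mathrm{Forecast}(\mathcal D)$ consists of rational coefficients, initial values and covariates for (1), a horizon $h\ge1$, an outcome $y\in\mathbb N^K$ and a precision $b$. A solution is a rational number within $2^{-b}$ of $\Pr(Y_h=y)$.

The *size* of an instance is the sum of its bit length, its largest rational entry and $p+q+h+b+\sum_jy^j$. Thus hardness cannot come from writing a huge horizon or count in binary.

A problem is *#P-hard* if every counting problem in #P can be solved in polynomial time with calls to it. A polynomial-time algorithm for such a problem would imply P = NP. Computing the permanent of a matrix of zeros and ones is #P-hard (Valiant, 1979).

## 3 Forecasting

### 3.1 The generating function recursion

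**Definition 2.** A Poisson family is *additive* if, for all rational $\lambda\in[\omega_0,\infty)^K$,
$$G(\lambda;z)=G(\omega_0\mathbf 1;z)\exp\Big(\sum_j(\lambda^j-\omega_0)(z_j-1)\Big).$$

In words, $Y$ is the sum of a noise vector with a fixed law and a further vector of independent Poisson variables. The standard recursion applies to these families.

**Lemma 1.** Let $\mathcal D$ be additive and the inputs rational. For $z\in[0,\infty)^K$, put $w_h=z$ and $w_t^j=\exp\big(\sum_{l=1}^{h-t}a_l^j(w_{t+l}^j-1)\big)$ for $t<h$. Then
$$\mathrm E\,z^{Y_h}=\prod_{t=1}^hG(\nu_t;w_t).$$

*Proof.* By (2) and additivity,
$$\mathrm E(w_t^{Y_t}\mid\mathcal F_{t-1})=G(\nu_t;w_t)\exp\Big(\sum_j\sum_{l<t}a_l^jY_{t-l}^j(w_t^j-1)\Big).$$
Apply this for $t=h,h-1,\dots,1$. ∎

A single series in (1) is always additive, so the lemma covers marginal forecasts under every family.

### 3.2 A fixed number of series

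Our main result shows that additivity is the exact boundary.

**Theorem 1.** Fix $K$, $\omega_0$ and a Poisson family $\mathcal D$.

(a) If $\mathcal D$ is additive, then $\mathrm{Forecast}(\mathcal D)$ can be solved in polynomial time, given a routine for the case $h=1$.

(b) Otherwise $\mathrm{Forecast}(\mathcal D)$ is #P-hard. For every fixed $\bar\alpha\in(0,1/2]$, it remains so for models with $q=0$, zero initial values, all intercepts equal to $\omega_0$, at most six indicator covariates per series, and $\sum_l\alpha_l^j\le\bar\alpha$.

*Proof.* See Appendix A. ∎

The idea in (b) is as follows. Without additivity, some sequence $\phi(k)=G(\lambda+k\alpha e_j;z)$ fails to be geometric, where $e_j$ is a unit vector. The entire function $\sum_k\phi(k)x^k/k!$ then has a zero. We encode a graph in the lags and covariates, and continue the forecast analytically in the covariate coefficients. At the zero, every configuration that leaves a vertex uncovered cancels, and the leading term counts perfect matchings.

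### 3.3 Many series

Theorem 1 concerns high precision, since $O(\varepsilon^{-2})$ simulated paths estimate any probability to within $\varepsilon$. When $K$ is large, individual outcomes can all be exponentially unlikely, and a natural target is the log score $\log\Pr(Y_h=y)$.

The PCP theorem (Arora et al., 1998) gives a $\kappa>0$ for which the following task is NP-hard: distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $\kappa$ of the clauses. Part (b) below uses a standard conjecture about this task, the Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017).

**Assumption 1 (Randomised Gap-ETH).** For some $\kappa,\sigma>0$, no randomised algorithm performs this task on formulas with $m$ clauses in time $O(2^{\sigma m})$ with success probability at least $2/3$.

Let $\mathcal M(\rho,\omega)$ consist of the forecasts under $C_\rho$, in all dimensions $K$, such that:

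- $q=0$, the initial values are zero, and there are no covariates;
- every intercept equals $\omega$;
- each series has at most three non-zero lag coefficients, all equal to $1/6$;
- $p<h\le K$ and $y\in\{0,1\}^K$.

**Theorem 2.** For every $\rho>0$ there are a rational $\omega>0$ and a constant $c>0$ such that the following hold on $\mathcal M(\rho,\omega)$.

(a) It is NP-hard to approximate $\log\Pr(Y_h=y)$ to within $cK$. The order of this error is best possible, since $|\log\Pr(Y_h=y)|\le K/c$.

(b) Under Assumption 1, no randomised algorithm, given $\varepsilon$, estimates $\Pr(Y_h=y)$ to within $\varepsilon$ with probability at least $2/3$ in time $K^{O(1)}\varepsilon^{-c}$.

*Proof.* See Appendix B. ∎

## 4 Applications

We first apply the dichotomy to copula models.

**Corollary 1.** Fix $K\ge2$, a rational $\omega_0\ge0$ and a copula $C$. The forecasting problem for its Poisson family is solvable in polynomial time if $C$ is the independence copula, and is #P-hard otherwise.

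*Proof.* The independence family is additive and has explicit one-step probabilities. Conversely, take $Y\sim\mathcal D(m\mathbf 1)$ and let the integer $m$ tend to infinity. By continuity of $C$, the vector $(Y-m\mathbf 1)/\sqrt m$ converges to the law with standard normal margins and copula $C$. Under additivity the fixed noise vanishes on this scale, so the limit has independent coordinates. ∎

This includes the bivariate model of Halliday and Boshnakov (2018) for every $\rho\ne0$, however small.

Some dependent models are tractable. The bivariate Poisson distribution used by Liu (2012), with a common shock of fixed mean at most $\omega_0$, is additive. When $\omega_0=0$, however, $\mathcal D(0)$ is a point mass and additivity means independence. Every family on $[0,\infty)^K$ that is dependent at some rational intensity is therefore hard. This applies to the dependent waiting-time families of Fokianos et al. (2020).

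The models in Theorem 1(b) have many non-zero lag coefficients. Eight suffice if the forecast concerns totals, such as the numbers of entries and exits over selected periods.

**Corollary 2.** Fix a non-additive Poisson family. Computing $\Pr(\sum_{t\in\mathcal T}Y_t=y)$ to within $2^{-b}$, for a given set $\mathcal T\subseteq\{1,\dots,h\}$, is #P-hard. This holds with $q=0$, indicator covariates, eight non-zero lag coefficients in one series and none in the others.

*Proof.* See the end of Appendix A. ∎

## 5 Conclusion

In a fixed dimension and with unrestricted order, the generating function recursion already covers every Poisson family whose forecasts can be computed in polynomial time, unless P = NP. Among copula families it covers only independence. For Frank's copula with $\rho>0$ and many series, Assumption 1 implies that the worst-case cost of simulation can be improved at most in its exponent.

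These results do not show that any particular fitted model is difficult. Our reductions use long lags, and we make no hardness claim for models of fixed order. It would be useful to know whether single-time forecasts remain hard when both the number of series and the number of non-zero coefficients are bounded. The best exponent in Theorem 2(b) is also left open.

## Appendix A Proof of Theorem 1

Throughout, computing a number "to $b$ bits" means with absolute error at most $2^{-b}$. Running times include the sizes of all calls to a supplied routine.

### A.1 Analytic continuation and part (a)

We use a standard extrapolation estimate.

**Lemma 2.** Fix $d$. Let $f$ be holomorphic on the open unit polydisc in $\mathbb C^d$, with $|f|\le2^B$. Suppose that a routine evaluates $f$ to any requested precision at rational points of $[0,1/2]^d$.

(i) The Taylor coefficients $f_k$, $k\in\{0,\dots,m\}^d$, can be computed to $b$ bits in time polynomial in $B$, $m$ and $b$.

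(ii) If $w$ has rational real and imaginary parts and $\max_i|w_i|\le1-1/T$, then $f(w)$ can be computed to $b$ bits in time polynomial in $B$, $T$, $b$ and the bit length of $w$.

*Proof.* Choose $\delta\in(0,1]$ with $m\delta\le1/4$. The mixed forward difference $\Delta_\delta^kf(0)/(\delta^{|k|}k!)$ is an average of $\partial^kf/k!$ over points of $[0,m\delta]^d$. By Cauchy's estimate with radius $1/2$, it differs from $f_k$ by at most $dm(m+1)2^{B+dm+1}\delta$. Errors in the values of $f$ are multiplied by at most $(2/\delta)^{dm}$. Hence polynomially many bits suffice both for $\delta$ and for these values. This proves (i).

Since $|f_k|\le2^B$, the Taylor terms with $k\notin\{0,\dots,m\}^d$ contribute at most $dT^d2^Be^{-m/T}$ at $w$. Thus (ii) follows from (i). ∎

*Proof of Theorem 1(a).* The rationals in (2) can be computed in polynomial time. The baselines are polynomially bounded because $\sum_l\beta_l^j<1$. For $z\in[0,1]^K$, the recursion in Lemma 1 stays in $[0,1]^K$, and each step is 1-Lipschitz in the maximum norm.

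On that cube, $G(\nu_t;\cdot)$ has Lipschitz constant at most $\sum_j\nu_t^j$. Because the margins are Poisson, it is obtained to $b$ bits from the one-step probabilities of outcomes with coordinates $O(b+\max_j\nu_t^j)$. We can therefore evaluate $\mathrm E\,z^{Y_h}$ in polynomial time. Lemma 2(i) extracts the coefficient of $z^y$. ∎

### A.2 Removing the last step

From now on, we are given a routine for $\mathrm{Forecast}(\mathcal D)$ on the models listed in Theorem 1(b). Taking $h=1$ and one indicator covariate, it supplies the probabilities of $\mathcal D(\lambda)$ at any rational $\lambda$.

The next lemma recovers the generating function of the final intensity from forecasts of the final count.

**Lemma 3.** Consider a model with $q=0$, zero initial values, $\nu_h=\omega_0\mathbf 1$ and $\sum_l\alpha_l^j\le1/2$. Suppose that every $\alpha_l^j$ is an integer multiple of a rational $\gamma\in(0,1]$, and write
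$$\lambda_h=\omega_0\mathbf 1+\gamma S,\qquad S\in\mathbb N^K.$$
For fixed rational $z\in(0,1)^K$, the number $H(z)=\mathrm E\,z^S$ can be computed to $b$ bits in time polynomial in the size and $1/\gamma$. The forecasts required use one additional indicator covariate per series.

*Proof.* Let $M\ge4\omega_0$ be a large integer, let $I=\{0,\dots,\lceil6M/\gamma\rceil\}^K$, and set
$$\chi(k)=\mathcal D(\omega_0\mathbf 1+\gamma k)\big([M,3M]^K\big).$$
An indicator covariate can add $\gamma i$ to $\nu_h$ without changing the law of $S$. Hence $\mathrm E\,\chi(i+S)$ is a sum of $(2M+1)^K$ forecast probabilities.

A Poisson$(\mu)$ variable $X$ satisfies
$$\Pr(X\ge M)\le e^{\mu(e-1)-M},\qquad \Pr(X\le3M)\le e^{3M-\mu(1-1/e)}.$$
Consequently,
$$\chi(k)\le e^{-M/2}\quad\text{if }\ \omega_0+\gamma k_j\notin(M/4,6M)\ \text{ for some }j. \tag{4}$$

Put $\zeta_0=1-\gamma/(112K)$ and take $\zeta\in[\zeta_0,1]^K$. Then $1\le\zeta^{-i}\le e^{M/8}$ for $i\in I$. Define
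$$\Sigma(s)=\sum_{i\in I}\zeta^{-i}\chi(i+s).$$
Some $i\in I$ puts every intensity within $1$ of $2M$. Chebyshev's inequality therefore gives $\Sigma(0)\ge1/2$ once $M$ exceeds a constant depending on $K$.

Suppose that $\omega_0+\gamma s_j\le M/4$ for all $j$. The numbers $\Sigma(s)$ and $\zeta^s\Sigma(0)$ are the sums of $\zeta^{s-k}\chi(k)$ over $s+I$ and $I$, respectively. On the symmetric difference of these sets, (4) applies and $\zeta^{s-k}\le e^{M/8}$. Thus
$$|\Sigma(s)-\zeta^s\Sigma(0)|\le2|I|e^{-3M/8}.$$
For any other $s$, the difference is at most $|I|e^{M/8}$.

To bound the probability of the second case, apply Lemma 1 to series $j$ alone, with argument $2$. Induction gives $w_t\le2$, so
$$\mathrm E\,e^{\lambda_h^j}=\mathrm E\,2^{Y_h^j}\le e^{\bar\nu},\qquad \bar\nu=\max_j\sum_{t\le h}\nu_t^j.$$
That probability is therefore at most $Ke^{\bar\nu-M/4}$, and
$$\left|\frac{\mathrm E\,\Sigma(S)}{\Sigma(0)}-H(\zeta)\right|\le2|I|\,(2+Ke^{\bar\nu})\,e^{-M/8}.$$
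A choice of $M=O(b+\bar\nu+\log(1/\gamma))$ gives $H(\zeta)$ to $b$ bits, using polynomially many forecasts of polynomial precision.

Finally, substitute $\zeta_j=(\zeta_0+w_j)/(1+\zeta_0w_j)$. This map preserves the unit disc and sends $[0,1/2]$ into $[\zeta_0,1]$. The point $z$ corresponds to $|w_j|\le\max(\zeta_0,z_j)$. Since $|H|\le1$ on the unit polydisc, Lemma 2(ii) applies with $T=O(1/\gamma)$. ∎

### A.3 Finding a simple zero

**Lemma 4.** Suppose that $\mathcal D$ is not additive. After relabelling the series, there are rational $\lambda_*\in[\omega_0,\infty)^K$, $z\in(0,1)^K$, $\alpha\in(0,\bar\alpha/10]$ and $\tau>0$, and a complex number $\xi$, such that
$$\phi(k)=G(\lambda_*+k\alpha e_1;z),\qquad
\psi(k)=\sum_{i,l\ge0}\frac{\xi^i\tau^l}{i!\,l!}\,\phi(k+i+2l)$$
satisfy $\psi(0)=0$ and $\psi(1)\ne0$. Both $\xi$ and $\psi(1)$ can be computed to $b$ bits from one-step probabilities in time polynomial in $b$.

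*Proof.* Suppose first that $k\mapsto G(\lambda+k\alpha e_j;z)$ is geometric for every $j$ and all rational $\lambda,z,\alpha$ in the stated ranges. Any two positive rationals are multiples of a common small rational. Hence $u\mapsto\log G(\lambda+ue_j;z)$ is affine on the non-negative rationals. Call its slope $B$.

The bound $G(\lambda+ue_j;z)\le e^{(\lambda^j+u)(z_j-1)}$ gives $B\le z_j-1$. For $r>1$ and $Y\sim\mathcal D(\lambda+ue_j)$, Hölder's inequality gives
$$e^{(\lambda^j+u)(z_j^{1/r}-1)}=\mathrm E\,z_j^{Y^j/r}
\le G(\lambda+ue_j;z)^{1/r}\Big(\mathrm E\prod_{i\ne j}z_i^{-Y^i/(r-1)}\Big)^{1-1/r}.$$
The last factor is bounded in $u$, by Hölder's inequality and the fixed Poisson margins for $i\ne j$. Letting $u\to\infty$ gives $B\ge r(z_j^{1/r}-1)$, and letting $r\downarrow1$ shows that $B=z_j-1$. Raising one coordinate at a time from $\omega_0\mathbf 1$ now proves additivity, which is a contradiction.

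We may therefore choose $\phi$ not geometric. Put $\Phi(x)=\sum_k\phi(k)x^k/k!$. Since $0<\phi\le1$, every derivative satisfies $|\Phi^{(k)}(x)|\le e^{|x|}$. By Hadamard's factorisation theorem, a zero-free entire function with this growth has the form $\Phi(0)e^{\theta x}$. That would make $\phi$ geometric. So $\Phi$ has a zero $x_0$, of some multiplicity $r\ge1$.

To obtain a simple zero, set $\Phi_\tau=\sum_l\tau^l\Phi^{(2l)}/l!$. As $\epsilon\to0$, locally uniformly in $x$,
$$\epsilon^{-r}\Phi_{\epsilon^2}(x_0+\epsilon x)\longrightarrow\frac{\Phi^{(r)}(x_0)}{r!}P(x),\qquad
P(x)=\sum_l\frac1{l!}\frac{d^{2l}}{dx^{2l}}x^r.$$
Indeed, the terms with $2l\le r$ converge by Taylor's theorem, and the others total $O(\epsilon)$.

The polynomial $P$ solves $2P''+xP'=rP$. A multiple zero would force $P\equiv0$, so its zeros are simple. By Hurwitz's theorem, $\Phi_\tau$ has a simple zero $\xi$ for $\tau=\epsilon^2$ and any sufficiently small rational $\epsilon>0$. Since $\psi(k)=\Phi_\tau^{(k)}(\xi)$, the first claim follows.

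Fix a complex rational $c$ close to $\Phi_\tau'(\xi)$. On a small disc about $\xi$, the map $x\mapsto x-\Phi_\tau(x)/c$ at least halves the distance to $\xi$. Iteration from a fixed complex rational in that disc gives $b$ bits in $O(b)$ steps. Evaluating $\Phi_\tau$ or $\Phi_\tau'$ there requires only $O(b)$ values of $\phi$, each obtained from polynomially many one-step probabilities. ∎

All these constants depend only on $\mathcal D$ and $\bar\alpha$. The finitely many rational ones are built into the reduction.

### A.4 Computing a permanent

**The graph.** Let $A=(A_{ij})_{0\le i,j<N}$ be a matrix of zeros and ones, with $N\ge2$. In $\mathbb Z^3$, take the $N$ row paths $(x,2i,0)$ and the $N$ column paths $(2j,x,1)$, where $x=0,\dots,2N-2$. Join $(2j,2i,0)$ to $(2j,2i,1)$ exactly when $A_{ij}=1$. The resulting graph $\Gamma$ has $n=2N(2N-1)$ vertices.

In a perfect matching, the $N-1$ vertices of each path with odd $x$ must be matched within that path. Exactly one vertex with even $x$ is therefore matched outside it, and this choice determines the matching on the path. Hence $\Gamma$ has $\operatorname{per}A$ perfect matchings.

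**The lags.** Let $o_*=(1,1,0)$ and $\mathcal O=\{\pm e_1,\pm e_2,\pm e_3,0,o_*\}\subset\mathbb Z^3$. Put $m_{o_*}=2$, and $m_o=1$ for the other seven offsets. Define
$$W=4N,\qquad \pi(x_1,x_2,x_3)=x_1+Wx_2+W^2x_3,\qquad L=4W^3.$$
For each vertex $v$ and offset $o$, the coordinates of $2v+o$ lie in $[-1,W-3]$. On the integer points of this box, $\pi$ is injective and $|\pi|<L/4$. Set
$$d_o=4L+\pi(o),\qquad g_v=6L+\pi(2v),\qquad h=11L,\qquad\gamma=\alpha/n.$$
Every series has coefficient $\gamma$ at each lag $g_v$. Series 1 also has coefficient $m_o\alpha$ at each lag $d_o$. All other lag coefficients are zero, so each series has coefficient sum at most $10\alpha\le\bar\alpha$.

Write $Y[s]=Y_{h-s}$, and similarly $\lambda[s]$ and $\nu[s]$. The positions
$$d_o,\qquad g_v,\qquad d_o+d_{o'},\qquad g_v+d_o$$
lie within $L/2$ of $4L$, $6L$, $8L$ and $10L$, respectively. A sum of two lags $g_v$, or of any three lags, exceeds $h$. It therefore refers to an initial value, which is zero.

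**The covariates.** Call the positions $g_v+d_o$ *sources*. Two of them coincide exactly when $2v+o=2v'+o'$. By parity, distinct pairs coincide only when $o=\pm e_i$, $v'=v+o$ and $o'=-o$. Thus each edge of $\Gamma$ has its own source, shared by its two endpoints. The sources $g_v+d_0$ and $g_v+d_{o_*}$ belong to $v$ alone.

For rationals $u_1,\dots,u_4\ge\omega_0$, give series 1 the baseline

- $u_1$ at the sources of the edges of $\Gamma$;
- $u_2$ at the sources $g_v+d_0$;
- $u_3$ at the sources $g_v+d_{o_*}$;
- $u_4$ at the remaining sources.

Set $\nu[g_v]=\lambda_*$ for every $v$, and let all other baselines equal $\omega_0$. This takes at most five indicator covariates per series. Lemma 3 adds a sixth.

**The generating function.** In the notation of Lemma 3,
$$S=\sum_vY[g_v]+n\Big(\sum_om_oY^1[d_o]\Big)e_1.$$
The relevant intensities are
$$\lambda[g_v]=\lambda_*+\alpha k_ve_1,\qquad k_v=\sum_om_oY^1[g_v+d_o],$$
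and
$$\lambda^1[d_o]=\omega_0+\alpha\sum_{o'}m_{o'}Y^1[d_o+d_{o'}]+\gamma\sum_vY^1[g_v+d_o].$$
Conditioning backwards in time through the positions $d_o$, and then through the positions $g_v$, gives
$$H(z)=\mathrm E\Big[\prod_o\exp\big(\lambda^1[d_o](z_1^{nm_o}-1)\big)\prod_v\phi(k_v)\Big].$$

The counts remaining in this expression belong to series 1 and have deterministic intensities. They are therefore independent Poisson variables. The first two terms of $\lambda^1[d_o]$, taken over all $o$, contribute a factor $\Lambda$ that does not depend on $u=(u_1,\dots,u_4)$. By Jensen's inequality, $e^{-16\omega_0}\le\Lambda\le1$.

Put $t_m=\exp(\gamma(z_1^{nm}-1))\in[e^{-1},1]$. For a source $s$, let $\theta_s$ be the product of $t_{m_o}$ over its representations $s=g_v+d_o$. Summing over the counts $r_s\in\mathbb N$ at the sources yields
$$Z(u):=e^{\sum_s\nu^1[s]}H(z)
=\Lambda\sum_{(r_s)}\prod_s\frac{(\theta_s\nu^1[s])^{r_s}}{r_s!}\prod_v\phi\Big(\sum_om_or_{g_v+d_o}\Big). \tag{5}$$

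There are at most $8n$ sources. The right side of (5) is therefore entire in $u\in\mathbb C^4$, with modulus at most $\exp(8n\max_i|u_i|)$. Lemma 3 evaluates it at rational $u\ge\omega_0\mathbf 1$. Apply Lemma 2(ii) to $Z(\omega_0\mathbf 1+Rw)$, with $R$ a sufficiently large fixed integer. This evaluates $Z$ in polynomial time on any fixed bounded subset of $\mathbb C^4$. The arguments may be given approximately, since Cauchy's estimate bounds the gradient there by $2^{O(n)}$.

**Extracting the permanent.** For $|x|\le1$, define
$$Q(x)=Z\big(x/t_1^2,\ \xi/t_1,\ \tau/t_2,\ 0\big).$$
These arguments lie in a bounded set that does not depend on $A$, so $Q$ can be evaluated in polynomial time and $|Q|\le2^{O(n)}$. In (5), the sources with baseline $u_4=0$ drop out. Summing over the two private sources of each vertex turns $\phi$ into $\psi$. Writing $E$ for the edge set of $\Gamma$, we obtain
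$$Q(x)=\Lambda\sum_{r\in\mathbb N^E}\prod_{e\in E}\frac{x^{r_e}}{r_e!}\prod_v\psi\Big(\sum_{e\ni v}r_e\Big).$$

Since $\psi(0)=0$, a non-zero term must cover every vertex. A multiset of $n/2$ edges does so only if it is a perfect matching. The coefficient of $x^{n/2}$ is therefore
$$\Lambda\,\psi(1)^n\operatorname{per}A.$$
Lemma 2(i) computes this coefficient, Lemma 4 computes $\psi(1)$, and $\Lambda=Z(0)/\phi(0)^n$. The divisors have modulus at least $2^{-O(n)}$, and $\operatorname{per}A\le N!$. Polynomially many bits thus determine the integer $\operatorname{per}A$. This proves Theorem 1(b). ∎

*Proof of Corollary 2.* In the construction above, set the coefficients at the lags $g_v$ to zero. Take $\mathcal T=\{h-g_v\}$ and $S=\sum_vY[g_v]$. Since $z\in(0,1)^K$ is fixed, $\mathrm E\,z^S$ is obtained to $b$ bits from the probabilities $\Pr(S=y)$ with coordinates $y^j=O(b)$. This replaces Lemma 3. Equation (5) holds with $\Lambda=t_1=t_2=1$, and the rest of the proof is unchanged. One-step probabilities are the case $\mathcal T=\{1\}$. ∎

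## Appendix B Proof of Theorem 2

### B.1 Reduction to exactly-one constraints

We use the standard reduction to one-in-three satisfiability, which goes back to Schaefer (1978). Write $[x,y,z]$ for the constraint that exactly one of three distinct Boolean variables is true.

The constraints $[f,a,b]$, $[g,a,b]$ and $[f,g,d]$ are jointly satisfiable and force $f$ to be false. The constraint $[x,x',f]$ then makes $x'$ the negation of $x$. A clause $x\vee y\vee z$, in any three literals, holds exactly when
$$[x',a_1,a_2],\qquad[y,a_2,a_3],\qquad[z',a_3,a_4]$$
can be satisfied. With fresh auxiliary variables for every clause, each clause becomes nine constraints.

The task in Section 3.3 thus reduces, with linear growth in size, to the following one. We are given $m$ constraints on $n\le3m$ variables, and must distinguish two cases. In the *yes case*, some assignment satisfies all of them. In the *no case*, every assignment violates at least $\kappa'm$ of them, where $\kappa'=\kappa/9$.

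### B.2 A block of series for one constraint

By (3), the model can be generated from independent variables $V_t$ with $\Pr(V_t=v)=p_v$. Given these variables, the series evolve independently, and $Y_t^j$ has conditional distribution function $J(F_{\lambda_t^j}(\cdot))^{V_t}$. When $V_t=1$, the probabilities of the counts $0$ and $1$ at intensity $\mu$ are
$$f_0(\mu)=J(e^{-\mu}),\qquad f_1(\mu)=J((1+\mu)e^{-\mu})-J(e^{-\mu}).$$

Set $h=2n+1$ and associate the Boolean variables with times $1,\dots,n$. For a constraint on $i_1,i_2,i_3$, use a series with coefficient $1/6$ at the lags $h-i_1$, $h-i_2$ and $h-i_3$. These lags exceed $n$. The intensity is therefore $\omega$ at times $1,\dots,n$, and $\omega+T/6$ at time $h$, where $T=Y_{i_1}+Y_{i_2}+Y_{i_3}$.

Condition on $V_h=1$ and $(V_{i_1},V_{i_2},V_{i_3})=\mathbf v$, and put $s=v_1+v_2+v_3$. The final count equals $y\in\{0,1\}$ with probability $B_y(\mathbf v)=\mathrm E\,f_y(\omega+T/6)$.

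**Lemma 5.** There are a rational $\omega>0$, an integer $\ell$ and constants $W_*,c_*>0$, depending only on $\rho$, such that $W=B_1B_0^\ell$ satisfies
$$W(\mathbf v)=W_*\ \text{ if }s=4,\qquad W(\mathbf v)\le e^{-c_*}W_*\ \text{ if }s\ne4.$$

*Proof.* Put $\delta=1-f_0(\omega)$, so that $\delta\sim J'(1)\omega$ as $\omega\to0$. Let $c_0=1-f_0(1/6)$ and $c_1=f_1(1/6)$, both of which are positive. We have $f_1(\omega)=\delta+O(\delta^2)$ and $\Pr(T=0)=(1-\delta)^s$. For fixed $\mathbf v$, also $\Pr(T\ge2)=O(\delta^2)$. Hence
$$B_0=1-\delta(1+c_0s)+O(\delta^2),\qquad B_1=\delta(1+c_1s)+O(\delta^2).$$
Take $\theta=c_1/(c_0(1+4c_1))$ and $\ell=\lceil\theta/\delta\rceil$. For each fixed $\mathbf v$,
$$W(\mathbf v)/\delta\longrightarrow w(s)=(1+c_1s)e^{-\theta(1+c_0s)}.$$
The function $\log w$ is strictly concave and has its maximum at $s=4$.

To control large $s$ uniformly, put $x=(1-(1-\delta)^s)/\delta$. Separating the events $T=0$ and $T\ge1$ gives $B_1\le\delta(1+x)$ and $B_0\le1-c_0\delta x$. Therefore
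$$W/\delta\le(1+x)e^{-\theta c_0x}.$$
Choose an integer $s_0>4$ such that the right side is at most $w(4)/2$ for $x\ge s_0-1$. The quantity $x$ increases with $s$, and tends to $s$ as $\delta\to0$. For small $\omega$, this bound consequently holds for every $s\ge s_0$.

Only finitely many $\mathbf v$ remain, and the pointwise limit handles them. Finally, $s=4$ means that $\mathbf v$ is a permutation of $(1,1,2)$. By symmetry, these permutations give exactly the same value of $W$. ∎

### B.3 Completing the proof

Choose integers $R$ and $R'\ge7$ such that
$$c_*\kappa'R\ge4\log(1/p_2)+3,\qquad(1-\delta)^{R'}\le W_*^Re^{-c_*\kappa'R}.$$
For each constraint, include $R(\ell+1)$ series of the kind above. Assign outcome $1$ to $R$ of them and outcome $0$ to the others. Add $R'm$ series with no lags and outcome $0$. The dimension is $K=K_1m$, where $K_1=R(\ell+1)+R'$. Since $h\le7m\le K$, the instance belongs to $\mathcal M(\rho,\omega)$.

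Write $P=\Pr(Y_h=y)$ and $P_*=((1-\delta)^{R'}W_*^R)^m$.

In the yes case, fix a satisfying assignment. Consider the event that $V_h=1$, that $V_i=2$ for the true variables, and that $V_i=1$ for the false ones. Its probability is at least $p_2^{n+1}\ge p_2^{4m}$. Thus
$$P\ge p_2^{4m}P_*.$$

In the no case, declare variable $i$ true when $V_i\ge2$. Whatever the values of $V_1,\dots,V_n$, at least $\kappa'm$ constraints are violated, and each of them has $s\ne4$. The event $V_h=1$ therefore contributes at most $P_*e^{-c_*\kappa'Rm}$ to $P$. The series without lags bound the contribution of $V_h\ge2$ by $(1-\delta)^{2R'm}$. By the choice of $R$ and $R'$,
$$P\le2P_*e^{-c_*\kappa'Rm}\le e^{-2m}p_2^{4m}P_*.$$

Let $A_0=\lceil-\log(p_2^4(1-\delta)^{R'}W_*^R)\rceil$, which is a fixed integer. We have shown that
$$P\ge e^{-A_0m}\ \text{ in the yes case},\qquad P\le e^{-(A_0+1)m}\ \text{ in the no case}. \tag{6}$$
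An approximation of $\log P$ to within $m/3=K/(3K_1)$ separates these cases. This proves the hardness in (a).

An approximation of $P$ to within $\varepsilon=4^{-A_0m-1}$ also separates the cases in (6). For a formula with $m_0=m/9$ clauses, an algorithm as in (b) would take time $m_0^{O(1)}2^{18cA_0m_0}$. This contradicts Assumption 1 if $c<\sigma/(18A_0)$.

It remains to bound the log score throughout $\mathcal M(\rho,\omega)$. Condition on $V_1=\dots=V_h=1$, an event of probability at least $p_1^K$. Since $J(u)\ge u$, each count then has conditional mean at most its intensity. Induction gives $\mathrm E\,\lambda_t^j\le2\omega$, so $\lambda_h^j\in[\omega,4\omega]$ with probability at least $1/2$. Both $f_0$ and $f_1$ have positive minima on this interval. Conditional independence of the series now gives $\Pr(Y_h=y)\ge e^{-O(K)}$. Taking $c$ sufficiently small completes the proof. ∎
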